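# On uniform boundedness of SGD and its momentum variant without dissipativity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bounds on the iterates of stochastic gradient descent (SGD) with non-vanishing step-sizes usually rest on dissipativity. A single bias term in a three-layer ReLU network can violate this condition. We show that it can be dropped for finite sums built from semialgebraic functions. The main result is an Euler identity without homogeneity. Any finite family of locally Lipschitz semialgebraic functions admits one function $V$, close to $\|x\|^2/2$, along whose gradient every member is nearly homogeneous far from the origin. Consequently, if each sample loss is coercive, SGD with or without momentum stays bounded for every order of the samples and every schedule of sufficiently small step-sizes. This covers ReLU networks of any depth, with biases, skip connections and normalization, under any positive amount of $\ell_2$ or $\ell_1$ regularization. If only the average loss is coercive, random sampling and a gradient growth condition give nearly Gaussian tails, uniformly in time.

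## 1 Introduction

We study the finite-sum problem
$$\min_{x\in\mathbb R^d}\ f(x)=\frac1n\sum_{i=1}^n f_i(x),$$
where the sample losses $f_i$ may be non-convex and non-smooth. SGD with momentum $\beta\in[0,1)$ starts from $x_0$ and $v_0=0$ and iterates
$$v_{k+1}=\beta v_k+(1-\beta)g_k,\qquad x_{k+1}=x_k-\eta_kv_{k+1}.\tag{1}$$
Here $\eta_k>0$ is the step-size and $g_k$ is the gradient of a mini-batch $\mathcal B_k\subset[n]$ at $x_k$. Plain SGD is the case $\beta=0$.

**Motivation.** Wang and Johansson [17] asked for verifiable conditions that keep the iterates and function values of (1) bounded along every trajectory. They studied bounds in expectation under dissipativity, that is,
$$\langle x-x^*,\nabla f(x)\rangle\ge\theta_1\|x-x^*\|^p-\theta_2\quad\text{far from a minimizer }x^*.\tag{2}$$
For regularized ReLU networks they derived an inequality of this type from Euler's identity $\langle x,\nabla u\rangle=Su$, where $u$ is the output and $S$ the depth. That identity requires homogeneity, which biases and skip connections destroy, and (2) can then fail (Section 3.1). What a regularizer does guarantee is coercivity: the loss tends to infinity with $\|x\|$. We ask whether this is enough.

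**Related work.** Dissipativity is a standard route to time-uniform bounds [14, 17]. The convergence theorem of Davis et al. [5] for tame functions assumes bounded iterates. They obtain boundedness for a proximal method whose regularizer outgrows the loss.

Josz and Lai [8] and Xiao, Hu and Toh [19] proved stability on coercive tame functions for small non-vanishing steps, with exact subgradients or random reshuffling. These arguments need the samples to average out over short windows. For sampling with replacement, [19] obtains a high-probability bound with steps of order $o(1/\log k)$. Under such sampling every finite sequence of batches has positive probability, so a deterministic bound must handle all orders.

Bounds for all orders are classical for linear models, namely the perceptron [1] and projections onto affine subspaces [11]. Cai et al. [3] use an approximate Euler identity for non-homogeneous networks. Its error is of order $\|x\|^{S-1}$, which exceeds the effect of weight decay in deep networks. Lipschitz stratifications have recently been used to study the subgradient method on bounded sets [4, 9].

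**Contributions.**

- We prove an approximate Euler identity for every finite family of locally Lipschitz semialgebraic functions, with $x$ replaced by the gradient of one function $V$ (Theorem 3.1). With respect to $V$, dissipativity follows from coercivity.
- For coercive sample losses, we bound every trajectory of (1), for all orders of the samples, all momentum parameters and all schedules below a cap (Theorem 3.3). Counterexamples show that neither finiteness of the sum nor the semialgebraic hypothesis can simply be omitted.
- When only the average is coercive, we bound $\mathbb E\exp(\|x_k\|^q)$ uniformly in $k$ for any $q<2$ (Theorem 4.1).

## 2 Preliminaries

A set is semialgebraic if it is a finite Boolean combination of sets given by polynomial inequalities. A map is semialgebraic if its graph is.

**Definition 1 (Conservative field [2]).** Let $u$ be locally Lipschitz. A locally bounded set-valued map $D_u$ with nonempty values and closed graph is *conservative* for $u$ if the following chain rule holds. Along every absolutely continuous curve $x(t)$, for almost every $t$,
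$$\tfrac{d}{dt}u(x(t))=\langle g,\dot x(t)\rangle\quad\text{for all }g\in D_u(x(t)).$$

For semialgebraic functions, gradients, Clarke subgradients and the outputs of backpropagation all lie in semialgebraic conservative fields [2, 5].

**Assumption 1.** Each sample loss has the form $f_i(x)=h_i(x)+\ell_i(u_1(x),\dots,u_m(x))$, where:

(a) the functions $h_i\ge1$ and $u_j$ are locally Lipschitz and semialgebraic, with semialgebraic conservative fields;

(b) $\ell_i$ is $C^1$, with $|\partial_j\ell_i(s)|\le G$ and $s_j\,\partial_j\ell_i(s)\ge-G$ for a constant $G$;

(c) $g_k$ is the average over $i\in\mathcal B_k$ of vectors in $\mathcal D_i(x_k)$, where
$$\mathcal D_i(x)=D_{h_i}(x)+\sum_j\partial_j\ell_i(u_1(x),\dots,u_m(x))\,D_{u_j}(x).$$

The choice $\ell_i=0$ covers, up to an additive constant, all locally Lipschitz semialgebraic losses that are bounded below. The term $\ell_i$ admits losses such as cross-entropy.

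**Tools.** The semialgebraic sets form an o-minimal structure. So does the larger class $\mathbb R_{\exp}$, in which $\exp$ and $\log$ may also be used [18]. We use the following properties of both structures [6].

- Definable sets are closed under first-order definitions.
- A definable family of nonempty sets has a definable selection (*definable choice*).
- Definable functions of one variable are piecewise $C^1$ and monotone.
- In a definable family, the number of such pieces is bounded, as is the number of components of a set (*uniform finiteness*).

A semialgebraic function of $r$ is either eventually zero or asymptotic to $cr^\alpha$ as $r\to\infty$. We also use Helly's theorem, John's ellipsoid theorem and the following result.

**Theorem 2.1 (Fefferman and Shvartsman [7, Theorem 1.1]).** *Let $F$ assign a nonempty compact convex subset of $\mathbb R^d$ to each point of a metric space. Suppose that the restriction of $F$ to every set of at most $2^d$ points has an $\alpha$-Lipschitz selection. Then $F$ has a $C_d\alpha$-Lipschitz selection, where $C_d\ge1$ depends only on $d$.*

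**Notations.** The norm is Euclidean, $B(x,r)$ is a closed ball and $[n]=\{1,\dots,n\}$. We write $h_{\mathcal B}$ for the average of $h_i$ over $i\in\mathcal B$. The positive constants $c$ and $C$ may change from line to line.

## 3 Non-convex Functions with Coercive Sample Losses

Let $\mathcal U$ be a finite family of locally Lipschitz semialgebraic functions on $\mathbb R^d$, with semialgebraic conservative fields. Such functions and fields grow at most polynomially. Fix an integer $N\ge2$ such that, for all large $R$,
$$1+|u(x)|\le R^N,\qquad\|g\|\le R^{N-1}\qquad(u\in\mathcal U,\ \|x\|\le R,\ g\in D_u(x)).\tag{3}$$
Put $K=N+42$.

**Definition 2 (Euler vectors).** For $\|x\|\ge2$, the *local degree* of $u$ is
$$\kappa_u(x)=\frac{\log(1+|u(x)|)}{\log\|x\|}.$$
The set $\mathcal E_\varepsilon(x)$ consists of the vectors $w$ such that $\|w-x\|\le\varepsilon\|x\|$ and
$$|\langle w,g\rangle-\kappa_u(x)u(x)|\le\varepsilon(1+|u(x)|)\quad\text{for all }u\in\mathcal U,\ g\in D_u(x).$$
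This set is compact and convex.

**Theorem 3.1 (Euler identity).** *For every $\varepsilon\in(0,\frac1{10}]$ there are a radius $R_0$ and a function $V:\mathbb R^d\to[0,\infty)$, which is $2r$-Lipschitz on every ball $B(0,r)$, such that the following hold whenever $\|x\|\ge R_0$.*

*(a) $|V(x)-\frac12\|x\|^2|\le\varepsilon\|x\|^2$.*

*(b) For all $\rho\ge0$ and $z,z'\in B(x,\rho)$ there is $w\in\mathcal E_\varepsilon(x)$ with*
$$V(z')\le V(z)+\langle w,z'-z\rangle+K\rho\|z'-z\|.$$

Taking $z=x$ and $z'\to x$ shows that $\nabla V(x)\in\mathcal E_\varepsilon(x)$ wherever $V$ is differentiable. Thus $\langle\nabla V,\nabla u\rangle\approx\kappa_uu$ for all $u\in\mathcal U$ at once, and the error does not involve the size of $\nabla u$.

The proof, in Appendix A, has three parts. Differentiation along definable curves, in the spirit of curve selection [12], gives compatible Euler vectors at any fixed number of points. Theorem 2.1 extends them along a whole path. Finally, a multiscale sum of the kind used by Young [20] controls their integral around loops, which produces the potential $V$.

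We apply the theorem to $\mathcal U=\{h_1,\dots,h_n,u_1,\dots,u_m\}$.

**Corollary 3.2 (Dissipativity with respect to $V$).** *Let Assumption 1 hold, let $\theta\in(0,\frac14]$, and take $V$ with $\varepsilon=\theta/4$. There is a constant $C$ with the following property. If $g$ is the gradient of a batch $\mathcal B$ at any point $x$, if $\gamma\ge0$, and if $z$ and $z-\gamma g$ lie in $B(x,\rho)$, then*
$$V(z-\gamma g)\le V(z)-\gamma\big(\theta h_{\mathcal B}(x)-C(1+\|x\|)^{2\theta}\big)+K\rho\gamma\|g\|.\tag{4}$$

### 3.1 Applications

**Deep networks.** For a fixed input, a network's output is locally Lipschitz and semialgebraic in the parameters if it is built from affine layers, convolutions, ReLU or leaky ReLU, pooling, skip connections, products, and normalization layers with a positive constant in the denominator. Dropout and batch normalization are included by treating each mask or batch as a separate sample.

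**Losses.** Squared, absolute, hinge and Huber losses can be placed in $h_i$. Cross-entropy is $\ell(s)=\log(1+\sum_je^{s_j})$, where the $s_j$ are differences of logits. It satisfies Assumption 1(b), because $0\le\partial_j\ell\le\min(1,e^{s_j})$. The robust losses $\log(1+s^2)$ and $-\log(\nu+e^{-s^2})$, with $\nu>0$, also satisfy it.

**Regularizers.** Adding $\mu\|x\|^2$ or $\mu\|x\|_1$, with any $\mu>0$, makes every $h_i$ coercive.

**A network that is not dissipative.** Let
$$u(x)=x_3\,\mathrm{relu}\big(x_2\,\mathrm{relu}(x_1)+x_4\big),\qquad f(x)=\log(1+e^{-u(x)})+\tfrac\mu2\|x\|^2.$$
At $x=(s,s,s^2,s^{-2}-s^2)$ with $s$ large, we have $u=1$, $\langle x,\nabla u\rangle=s^4+2$ and $\|\nabla f\|=O(s^3)$. Hence
$$\langle x-x^*,\nabla f(x)\rangle=\Big(2\mu-\frac1{1+e}\Big)s^4+O(s^3),$$
which tends to $-\infty$ when $\mu\le0.1$. Condition (2) fails for every $p$, but the next theorem applies.

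### 3.2 Uniform Boundedness of SGD and SGD with Momentum

Suppose that every $h_i$ is coercive. The function $r\mapsto\min_{\|x\|=r}h_i(x)$ is semialgebraic, so $h_i(x)\ge c\|x\|^p$ for some $p\in(0,1]$. Define
$$c_*=\frac p{24K},\qquad L(r)=\max\Big\{1,\ \sup\Big\{\frac{\|g\|^2}{h_i(x)}:\ i\in[n],\ \|x\|\le r,\ g\in\mathcal D_i(x)\Big\}\Big\}.$$

**Theorem 3.3 (Every trajectory is bounded).** *Let Assumption 1 hold, and let every $h_i$ be coercive.*

*(a) There is a radius $R_*$, depending only on the losses and their fields, with the following property. Let $R\ge R_*$, $\|x_0\|\le R$ and $\beta\in[0,1)$. For every sequence of batches and all step-sizes $\eta_k\le c_*(1-\beta)/L(2R)$,*
$$\sup_k\|x_k\|\le2R.$$
*If also $\sum_k\eta_k=\infty$, then $\limsup_k\|x_k\|\le2R_*$.*

*(b) Suppose in addition that, for constants $L,M\ge0$,*
$$\|g\|^2\le Lh_i(x)+M\quad\text{for all }i,\ x\text{ and }g\in\mathcal D_i(x).\tag{5}$$
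*Let $L\bar\eta\le c_*(1-\beta)$. Then the conclusions of (a) hold for all step-sizes $\eta_k\le\bar\eta$, with $R_*$ depending also on $M$ and $\bar\eta/(1-\beta)$.*

The function values are then bounded by continuity. The statement is deterministic, so the batches and step-sizes may be chosen adaptively. Constant, step-decay, warm-up and cosine schedules, with or without restarts, are all covered.

Condition (5) holds for smooth semialgebraic losses that are bounded below, where smooth means that the gradient is Lipschitz. For bounded gradients it holds with $L=0$, and then every bounded schedule is allowed. Without (5) the cap must in general depend on $R$, as $f(x)=x^4$ shows.

**Remark 1 (The sum must be finite).** For unit vectors $a\in\mathbb R^2$, let
$$f_a(x)=1+\|x\|^2+\|x\|^4(\langle a,x\rangle-1)^2.$$
If $\|x\|\ge4$, choose $a$ with $\langle a,x\rangle=5/6$. Then $\langle x,\nabla f_a(x)\rangle=2\|x\|^2-\|x\|^4/6\le-\frac23\|x\|^2$. With these choices, SGD satisfies $\|x_{k+1}\|^2\ge(1+\eta_k)\|x_k\|^2$ and diverges whenever $\sum\eta_k=\infty$.

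**Remark 2 (Smoothness and coercivity are not enough).** On $\mathbb R$, let
$$f_i(x)=1+x^2\big(2+\sin(14\log|x|+2\pi i/3)\big),\qquad i=1,2,3.$$
These losses are coercive, have Lipschitz derivatives and average to $1+2x^2$. At each $x>0$ one of the three phases has cosine at most $-1/2$, and for that index $f_i'(x)\le-x$. Some order of the samples therefore diverges whenever $\sum\eta_k=\infty$.

## 4 Non-convex Functions that are Coercive Only on Average

Without a regularizer, individual sample losses are often not coercive. A bound on every trajectory can then fail. For $h_1=1+(1+x^2)^{-1}$ and $h_2=1+x^2$, repeating the first sample with a constant step drives any $x_0>0$ to infinity. Random sampling restores a uniform bound.

**Theorem 4.1.** *Let Assumption 1 and (5) hold, and let $\frac1n\sum_ih_i$ be coercive. Draw the batches independently and uniformly among the subsets of $[n]$ of a fixed size. For every $q\in(0,2)$ there is $c_q>0$ with the following property. If $L\bar\eta\le c_q(1-\beta)$, then for every $x_0$ and every deterministic schedule with $\eta_k\le\bar\eta$,*
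$$\sup_k\ \mathbb E\exp(\|x_k\|^q)\le C,$$
*where $C<\infty$ does not depend on the schedule.*

Since $f$ grows polynomially, all moments of $\|x_k\|$ and $f(x_k)$ are uniformly bounded. The exponent $q$ can be taken close to $2$ however slowly the loss grows.

## 5 Conclusion

For finite sums built from semialgebraic models, coercivity is enough to keep SGD and its momentum variant bounded. The losses need not be dissipative for $\|x\|^2/2$, but they are dissipative for one nearby function $V$.

Three limitations remain. The radii $R_0$ and $R_*$ are not explicit. Networks with tanh or softmax attention in hidden layers are not semialgebraic and are not covered. Finally, we treat mini-batch noise, not the general finite-variance oracle of [17].

## A Supplementary Material for the Euler Identity

### A.1 Euler vectors at finitely many points

For large $R$, write
$$\Sigma_R=\{x:R/4\le\|x\|\le R\},\qquad\lambda(t)=\frac{\log\max(t,R^{-N})}{\log R}.$$

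**Lemma A.1.** *Fix $k\in\mathbb N$ and $\delta>0$. For all large $R$, any points $x_1,\dots,x_k\in\Sigma_R$ admit vectors $w_a\in\mathcal E_\delta(x_a)$ such that, for all $a,b$,*
$$\big\|w_a-w_b-\lambda(\|x_a-x_b\|)(x_a-x_b)\big\|\le\delta\max(\|x_a-x_b\|,R^{-N}).\tag{6}$$

*Proof.* The set of $R$ for which the claim fails is definable in $\mathbb R_{\exp}$. Suppose it is unbounded. Then it contains a half-line, on which we choose counterexamples $x_a(R)$ definably. Put $w_a=Rx_a'(R)$.

Consider a definable function $y=\psi e$, with $R^{-N}\le\psi\le R^N$ and $e$ bounded. The function $R\psi'/\psi$ has a limit in $[-\infty,\infty]$. By l'Hôpital's rule, this is also the limit of the bounded function $\lambda(\psi)$. Each coordinate of $Re'$ has a limit too, which is zero because $e$ is bounded. Hence
$$Ry'=\lambda(\psi)y+o(\psi).$$
Apply this to three pairs $(y,\psi)$:
$$(x_a,\ R),\qquad\big(u(x_a),\ 1+|u(x_a)|\big),\qquad\big(x_a-x_b,\ \max(\|x_a-x_b\|,R^{-N})\big).$$
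For almost every $R$, the chain rule gives $R\frac d{dR}u(x_a)=\langle w_a,g\rangle$ for all $g\in D_u(x_a)$. Moreover, $\lambda(1+|u(x_a)|)-\kappa_u(x_a)\to0$. The vectors $w_a$ therefore satisfy all the requirements for almost every large $R$, a contradiction. ∎

### A.2 A square-sum estimate along paths

Let $\mathcal X$ be the set of $1$-Lipschitz maps $X:\mathbb R^d\to\mathbb R^d$ with $X(0)=0$ and
$$|\langle X(x),g\rangle|\le1+|u(x)|\qquad(x\in\mathbb R^d,\ u\in\mathcal U,\ g\in D_u(x)).$$
These play the role of the stratified Lipschitz vector fields of [10, 13]. Define
$$\Gamma(x)=\{X(x):X\in\mathcal X\},\qquad\|y\|_x=\max_{w\in\Gamma(x)}\langle w,y\rangle.$$
The set $\Gamma(x)$ is convex and symmetric, and it is compact by the Arzelà–Ascoli theorem. Also,
$$\big|\,\|y\|_x-\|y\|_{x'}\big|\le\|x-x'\|\,\|y\|.\tag{7}$$

**Lemma A.2.** *There is $c_0\in(0,1)$ such that, for every point $\bar x$, every $r>0$ and every unit vector $e$, some $t\in(0,r/2)$ has the following property. Each $x\in B(\bar x,2r)$ with $\langle e,x-\bar x\rangle=t$ admits $w\in\Gamma(x)$ with $\|w\|\le r$ and $\langle e,w\rangle\ge c_0r$.*

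*Proof.* We first record a fact about a semialgebraic function $\psi(\pi,s)$ of a parameter $\pi$ and of $s\in(0,1)$. For every $\tau>0$ there is $C$ such that, for every $\pi$, we have $|\partial_s\psi|\le C|\psi|$ outside a set of measure at most $\tau$.

Suppose not. By uniform finiteness there is $\tau'>0$ such that, for every $C$, some $\psi(\pi,\cdot)$ is $C^1$, nonzero and satisfies $|\partial_s\psi|>C|\psi|$ on an interval $[s,s+\tau']$. Choose $\pi$ and $s$ as semialgebraic functions of $C$. The ratio of the larger to the smaller endpoint value of $|\psi|$ is then semialgebraic in $C$ and exceeds $\exp(C\tau')$. This is impossible, and the fact follows.

Now let $k=2^d$, $c>0$ and $s\in(0,1)$. Consider points $x_0,\dots,x_k\in\mathbb R^d$ with $x_0\in B(\bar x,2r)$ and $\langle e,x_0-\bar x\rangle=sr/2$. Call them an *obstruction* if there are no vectors $w_0,\dots,w_k$ satisfying
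$$\|w_0\|\le r,\qquad\langle e,w_0\rangle\ge cr,\tag{8}$$
$$\|w_a\|\le\|x_a\|,\qquad|\langle w_a,g\rangle|\le1+|u(x_a)|\quad(u\in\mathcal U,\ g\in D_u(x_a)),\tag{9}$$
and $\|w_a-w_b\|\le\|x_a-x_b\|$ for all $a,b$. Choose an obstruction semialgebraically in $(\bar x,r,e,c,s)$ whenever one exists, and set all the points to zero otherwise.

Apply the fact, with $\tau$ small, to the functions $u(x_a)$ and to the coordinates of $x_0-\bar x$, $x_a$ and $x_a-x_b$. This gives a constant $C\ge1$ independent of $(\bar x,r,e,c)$. For each value of these parameters, there is an $s$ at which all the derivative bounds and the chain rule hold.

Take $c=1/(4C)$. If every $s$ had an obstruction, the vectors $w_a=2c\,\partial_sx_a$ would satisfy all the displayed conditions at that particular $s$, a contradiction. So some $s$ has no obstruction. Put $t=sr/2$.

Given $x=x_0$ as in the statement, apply Theorem 2.1 on $\mathbb R^d$ to the convex sets defined by (9), adding the constraints (8) at $x_0$. The resulting selection, divided by $C_d$, belongs to $\mathcal X$. Hence $c_0=c/C_d$ works. ∎

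Let $z:[0,T]\to\mathbb R^d$ be a non-constant Lipschitz path. We build a tree of time intervals. Each interval $I$ has a base point $z_I$, the value of $z$ at its left end, and a scale $r_I$ with
$$r_I\le\max_{t\in I}\|z(t)-z_I\|\le2r_I.\tag{10}$$
The root is $[0,T]$, with scale $\max_t\|z(t)-z(0)\|$. To split $I$, start at its left end and repeatedly mark the first time at which $z$ has moved a distance $r_I/2$ from the previous marked position. Erase the last mark. The remaining marks cut $I$ into its children, which satisfy (10) with scale $r_I/2$. Write
$$S(I)=\int_I\|\dot z(t)\|_{z(t)}\,dt,\qquad S=S([0,T]).$$

**Lemma A.3.** *There is a constant $C$, independent of the path, such that $\sum_Ir_I^2\le CS$, where the sum runs over the whole tree.*

*Proof.* The sum is finite, because there are at most $\mathrm{length}(z)/r$ nodes of scale $r$. For $j\in[d]$ put
$$\omega_j(x)=\max_{\dim E=j}\ \min_{y\in E,\ \|y\|=1}\|y\|_x.$$
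These numbers are non-increasing in $j$ and, by (7), $1$-Lipschitz in $x$. John's theorem and the min-max principle show that $\Gamma(x)$ contains the ball of radius $\omega_j(x)/\sqrt d$ of some $j$-dimensional subspace.

Let $\Lambda=128\sqrt d/c_0$. The *rank* of $I$ is the number of indices $j$ with $\omega_j(z_I)\ge\Lambda r_I$. Since $\Lambda-2\ge\Lambda/2$, the rank never decreases from parent to child. Let $A_j$ be the sum of $r_I^2$ over the nodes of rank at least $j$, so that $A_{d+1}=0$.

Take a node $I$ of rank $j$, and write $r=r_I$. Let $E$ be the $j$-dimensional subspace above at $z_I$, with $E=\{0\}$ if $j=0$. Choose $t^*\in I$ such that $y=z(t^*)-z_I$ has norm $r$. Let $P_E$ be the orthogonal projection onto $E$.

*Case 1: $\|P_Ey\|\ge r/2$.* There is $X\in\mathcal X$ with $\langle X(z_I),y\rangle\ge\omega_j(z_I)r/(2\sqrt d)$. Write $\hat J$ for the parent of a node $J$. Telescoping $X(z(t))-X(z_I)$ down the tree gives
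$$\int_{I\cap[0,t^*]}\langle X(z),\dot z\rangle\,dt=\langle X(z_I),y\rangle+\sum_{J\text{ below }I}\Big\langle X(z_J)-X(z_{\hat J}),\int_{J\cap[0,t^*]}\dot z\,dt\Big\rangle.$$
The left side is at most $S(I)$. By (10), each summand has modulus at most $8r_J^2$. Therefore
$$r_I^2\le\frac{2\sqrt d\,r_I}{\omega_j(z_I)}\Big(S(I)+8\sum_{J\text{ below }I}r_J^2\Big).$$
Suppose $I_0$ is the first node of rank $j$ on a branch. All later base points on that branch have $\omega_j\ge\Lambda r_{I_0}/2$. So the ratios $r_I/\omega_j(z_I)$ of its rank-$j$ nodes sum to at most $4/\Lambda$. Exchanging the order of summation, the nodes in Case 1 contribute at most
$$\frac{8\sqrt d}\Lambda(S+8A_j)\le S+\tfrac12A_j.$$

*Case 2: $\|P_Ey\|<r/2$.* Let $e$ be the unit vector along $y-P_Ey$, so that $\langle e,y\rangle\ge r/2$. During $I$, the path crosses the hyperplane that Lemma A.2 provides for $(z_I,r,e)$. Let $x$ be a crossing point. For a unit vector $b+se$ with $b\in E$, inequality (7) and Lemma A.2 give
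$$\|b+se\|_x\ge\max\Big\{\frac{\Lambda r}{\sqrt d}\|b\|-2r,\ \ c_0r|s|-r\|b\|\Big\}\ge\frac{c_0r}4.$$
For the last inequality, use the first term if $\|b\|\ge c_0/4$ and the second otherwise. Thus $\omega_{j+1}(x)\ge c_0r/4$.

Fix $k_0$ with $(\Lambda+2)2^{-k_0}\le c_0/4$. A node $J$ that lies $k_0$ generations below $I$ and contains the crossing time has rank at least $j+1$. The map $I\mapsto J$ is injective, so the nodes in Case 2 contribute at most $4^{k_0}A_{j+1}$.

Together, the two cases give
$$A_j\le S+\tfrac12A_j+(1+4^{k_0})A_{j+1}.$$
Downward induction on $j$ yields $A_0\le CS$. ∎

### A.3 Integrating Euler vectors along a path

Fix $\varepsilon$ as in Theorem 3.1, and define
$$F(z)=\big\{w:\ \mathrm{dist}(w,\mathcal E_\varepsilon(x))\le(N+2)\|z-x\|\ \text{ for all }x\in B(z,\|z\|/5)\big\},$$
$$\mathcal L(z,y)=\max_{w\in F(z)}\langle w,y\rangle.$$
The function $\mathcal L$ is definable, hence Borel. Taking $x=z$ shows that $F(z)\subset B(z,\varepsilon\|z\|)$.

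**Lemma A.4.** *There is $R_1$ such that $F$ is nonempty on $\Omega=\{\|z\|>R_1\}$ and the following holds. Let $z:[0,T]\to\Omega$ be a Lipschitz path with $r:=\max_t\|z(t)-z(0)\|\le\|z(0)\|/10$. If the path is closed, or if $r\ge\|z(0)\|/30$, then*
$$\tfrac12\|z(T)\|^2-\tfrac12\|z(0)\|^2\le\int_0^T\mathcal L(z,\dot z)\,dt.$$

*Proof.* Put $R=2\|z(0)\|$, so that $B(z(t),\|z(t)\|/5)\subset\Sigma_R$ for all $t$. We will fix a small $\delta>0$ and then take $R_1$ large. In particular, we assume $1/\log R\le\delta$. The constants $C$ below are independent of $\delta$, $R$ and the path. By (3), for large $R$, all $x\in\Sigma_R$ and all $\alpha>0$,
$$\mathcal E_\alpha(x)+B\big(0,2(N+1)R^{-N}\big)\subset\mathcal E_{\alpha+\delta}(x).\tag{11}$$

*Step 1: finitely many points.* For $y\in\Sigma_R$, define the compact convex set
$$\Phi(y)=\{w:\ \mathrm{dist}(w,\mathcal E_{2\delta}(x))\le(N+1)\|y-x\|\ \text{ for all }x\in\Sigma_R\}.$$
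We claim that any $k=2^d$ points $x_a\in\Sigma_R$ admit vectors $w_a\in\Phi(x_a)$ satisfying (6).

The tuples $(w_a)$ that satisfy the conclusion of Lemma A.1 form a compact convex subset of $\mathbb R^{kd}$. Membership of each $w_a$ in $\Phi(x_a)$ adds one closed convex constraint for every pair $(a,x)$. By Helly's theorem, it suffices to meet any $kd+1$ of these constraints. Apply Lemma A.1 to the points $x_a$ together with the corresponding $kd+1$ points $x$. By (6), the vector $w_a$ is within $(N+1)\|x_a-x\|+R^{-N}$ of $\mathcal E_\delta(x)$. Inclusion (11) now proves the claim.

In particular, $F(z(0))\supset\Phi(z(0))\ne\emptyset$ if $2\delta\le\varepsilon$. Since $z(0)$ can be any point of $\Omega$, the first assertion follows. The inequality is trivial for a constant path, so assume $r>0$.

*Step 2: the whole path.* Truncate the tree at the first generation whose scale is at most $R^{-N}$. Define $\zeta=0$ at the root, and for each child $I'$ of $I$ put
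$$\zeta_{I'}=\zeta_I+\lambda(r_I)(z_{I'}-z_I).$$
Note that $|\lambda(t)-\lambda(t')|\le\delta|\log(t/t')|$. For a leaf $J$ below $I$, this gives
$$\|\zeta_J-\zeta_I-\lambda(r_I)(z_J-z_I)\|\le2\delta r_I\sum_{l\ge0}l2^{-l}\le C\delta r_I.$$
Define the distance between distinct leaves $J,J'$ to be $r_I$, where $I$ is their last common ancestor. This is an ultrametric. We have $r_I>R^{-N}$ and $\|z_J-z_{J'}\|\le4r_I$. Since $t|\log(t/r_I)|\le Cr_I$ for $t\le4r_I$,
$$\big\|\zeta_J-\zeta_{J'}-\lambda(\|z_J-z_{J'}\|)(z_J-z_{J'})\big\|\le C\delta r_I.$$
By Step 1, the map $J\mapsto\Phi(z_J)-\zeta_J$ therefore has a $C\delta$-Lipschitz selection on any $2^d$ leaves. Theorem 2.1 gives vectors $w_J\in\Phi(z_J)$ such that $w_J-\zeta_J$ is $C\delta$-Lipschitz on all leaves.

Assign to each internal node the vector of its leftmost leaf, which has the same base point and the same $\zeta$. Then every child $I'$ of $I$ satisfies
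$$\|w_{I'}-w_I-\lambda(r_I)(z_{I'}-z_I)\|\le C\delta r_I.\tag{12}$$

*Step 3: summation over scales.* Let $\Delta_I$ be the increment of $z$ over $I$, and put
$$Q_I=\langle w_I,\Delta_I\rangle+\tfrac12\lambda(r_I)\|\Delta_I\|^2.$$
Summing over the children $I'$ of $I$, we have the identity
$$\tfrac12\|\Delta_I\|^2=\sum_{I'}\Big(\langle z_{I'}-z_I,\Delta_{I'}\rangle+\tfrac12\|\Delta_{I'}\|^2\Big).$$
Together with (12) and $|\lambda(r_I)-\lambda(r_{I'})|\le\delta$, it gives
$$\Big|Q_I-\sum_{I'}Q_{I'}\Big|\le C\delta\sum_{I'}r_{I'}^2.$$
Set $w(t)=w_J$ for $t$ in the leaf $J$. At the leaves, $\lambda(r_J)<0$. Summing over the tree and using Lemma A.3, we obtain
$$Q_{[0,T]}\le\int_0^T\langle w(t),\dot z\rangle\,dt+C\delta S.$$
Let $\Delta=z(T)-z(0)$. At the root, $\|w_{[0,T]}-z(0)\|\le\delta R$ and $|\lambda(r)-1|\,r\le\delta r\log(R/r)\le\delta R$. Hence $Q_{[0,T]}$ differs from $\frac12\|z(T)\|^2-\frac12\|z(0)\|^2$ by at most $2\delta R\|\Delta\|$.

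For a closed path this error vanishes. In the other case, $R\|\Delta\|\le60r^2\le CS$ by Lemma A.3. So in both cases there is a constant $C_1$, independent of $\delta$, with
$$\tfrac12\|z(T)\|^2-\tfrac12\|z(0)\|^2\le\int_0^T\big(\langle w(t),\dot z\rangle+C_1\delta\|\dot z\|_{z(t)}\big)\,dt.\tag{13}$$

*Step 4: absorbing the error.* Fix $\delta=\varepsilon/(3+C_1)$. For $t$ in a leaf $J$, we have $\|z(t)-z_J\|\le2R^{-N}$. By (11),
$$\mathrm{dist}(w(t),\mathcal E_{3\delta}(x))\le(N+1)\|z(t)-x\|\qquad(x\in\Sigma_R).$$
Every $X\in\mathcal X$ is $1$-Lipschitz and satisfies $\mathcal E_{3\delta}(x)+C_1\delta X(x)\subset\mathcal E_\varepsilon(x)$. Hence $w(t)+C_1\delta X(z(t))\in F(z(t))$. Maximizing over $X$ shows that the integrand in (13) is at most $\mathcal L(z,\dot z)$. ∎

### A.4 Proofs of Theorem 3.1 and Corollary 3.2

*Proof of Theorem 3.1.* We first show that $\int\mathcal L(z,\dot z)\,dt\ge0$ for every closed Lipschitz path in $\Omega$. From its starting point, repeatedly mark the first time at which the path has moved by $1/30$ of the norm of the previous marked position. If there is no mark, apply Lemma A.4 to the closed path. Otherwise erase the last mark, apply the lemma to each resulting piece, and add the inequalities.

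We now follow Rockafellar's construction of a potential [15]. Fix a base point in each component of $\Omega$. Let $V(z)$ be the infimum of $\int\mathcal L$ over Lipschitz paths in $\Omega$ from the base point to $z$. The inequality for closed paths makes $V$ finite. For every segment $[z,z']\subset\Omega$,
$$V(z')-V(z)\le\int_0^1\mathcal L\big(z+t(z'-z),\,z'-z\big)\,dt.\tag{14}$$
Use (14) in both directions, together with $F(z)\subset B(z,\varepsilon\|z\|)$. It follows that $V-\frac12\|\cdot\|^2$ has local Lipschitz constant at most $\varepsilon\|z\|$ at $z$. Integration along rays gives $|V(z)-\frac12\|z\|^2|\le\frac\varepsilon2\|z\|^2+C$ for $\|z\|\ge2R_1$.

Choose $V_0\ge0$ larger than all values of $V$ on the sphere of radius $2R_1$. Replace $V$ by $V_0$ inside this sphere and by $\max(V,V_0)$ outside it. The new function is nonnegative, is $2r$-Lipschitz on $B(0,r)$, and is unchanged far from the origin. Take $R_0$ so large that (a) holds and that $V$ is unchanged on $\{\|z\|\ge R_0/2\}\subset\Omega$.

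For (b), choose $w\in\mathcal E_\varepsilon(x)$ maximizing $\langle w,z'-z\rangle$. If $\rho\le\|x\|/10$, every $y\in[z,z']$ has $x\in B(y,\|y\|/5)$. Therefore
$$\mathcal L(y,z'-z)\le\langle w,z'-z\rangle+(N+2)\rho\|z'-z\|,$$
and (14) gives the claim. If $\rho>\|x\|/10$, the Lipschitz bound and $\|w\|\le2\|x\|$ give
$$V(z')-V(z)-\langle w,z'-z\rangle\le(4\|x\|+2\rho)\|z'-z\|\le42\rho\|z'-z\|.\qquad∎$$

*Proof of Corollary 3.2.* For $\|x\|<R_0$, both $g$ and $h_{\mathcal B}(x)$ are bounded, so (4) follows from the Lipschitz bound on $V$. For $\|x\|\ge R_0$, by Theorem 3.1(b) it suffices to prove
$$\langle w,g\rangle\ge\theta h_i(x)-C\|x\|^{2\theta}\qquad(w\in\mathcal E_\varepsilon(x),\ g\in\mathcal D_i(x)).$$
The term coming from $h_i$ is at least $(\kappa_{h_i}-2\varepsilon)h_i$. If $h_i\ge\|x\|^{2\theta}$, then $\kappa_{h_i}\ge2\theta$ and this term is at least $\theta h_i$. Otherwise it is at least $-h_i\ge\theta h_i-2\|x\|^{2\theta}$.

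With $a=\partial_j\ell_i$, the term coming from $u_j$ is at least $\kappa_{u_j}au_j-\varepsilon|au_j|-G$. There are three cases.

- If $au_j<0$, then $|au_j|\le G$. Since $\kappa_{u_j}$ is bounded by (3), the term is at least $-C$.
- If $au_j\ge0$ and $\kappa_{u_j}\ge\varepsilon$, the term is at least $-G$.
- If $au_j\ge0$ and $\kappa_{u_j}<\varepsilon$, then $|u_j|\le\|x\|^\varepsilon$, and the term is at least $-C\|x\|^\varepsilon$.

Adding the terms proves the inequality. ∎

## B Supplementary Material for SGD with Momentum

### B.1 A one-step inequality

Let $\eta_k\le\bar\eta$ and $\bar s=\bar\eta/(1-\beta)$. We use a moving-average form of momentum, as in [16]. Define
$$s_k=\sum_{j\ge k}\beta^{j-k}\eta_j\le\bar s,\qquad\gamma_k=(1-\beta)s_k,\qquad z_k=x_k-\beta s_kv_k.$$
Since $s_k=\eta_k+\beta s_{k+1}$, the recursion (1) gives
$$z_{k+1}=x_k-s_kv_{k+1}=z_k-\gamma_kg_k,\qquad x_{k+1}=\Big(1-\frac{\eta_k}{s_k}\Big)x_k+\frac{\eta_k}{s_k}z_{k+1}.\tag{15}$$
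Put $b_0=0$ and $b_{k+1}=\beta b_k+(1-\beta)\|g_k\|^2$, so that $\|v_k\|^2\le b_k$. With $V$ from Corollary 3.2, define
$$a_k=(1-\beta)\sum_{j\ge k}\beta^{j-k}s_j^2,\qquad m_k=\beta s_kb_k,\qquad W_k=1+V(z_k)+K\beta a_kb_k.$$

**Lemma B.1.** *With constants independent of $\beta$, the step-sizes and the batches,*
$$c(1-\beta)\|x_k\|^2\le W_k\le C(1+\|x_k\|^2+\bar sm_k),\tag{16}$$
$$W_{k+1}\le W_k-\gamma_k\Big(\theta h_{\mathcal B_k}(x_k)-3K\bar s\|g_k\|^2+m_k-C(1+\|x_k\|)^{2\theta}\Big).\tag{17}$$

*Proof.* We have $s_j^2-\beta^2s_{j+1}^2=\eta_j(s_j+\beta s_{j+1})\le2\bar s\eta_j$. Hence $s_j^2\le2\bar s\sum_{l\ge j}\beta^{2(l-j)}\eta_l$. Substituting this in $a_k$ and exchanging the sums gives
$$(1-\beta)s_k^2\le a_k\le2\bar ss_k.$$
The bounds (16) follow from these inequalities, Theorem 3.1(a) and $\|x_k-z_k\|^2\le\beta^2s_k^2b_k$.

Both $z_k$ and $z_{k+1}$ lie within $\rho=s_k\sqrt{b_{k+1}}$ of $x_k$. The last term in (4) is therefore at most $\frac K2\gamma_ks_k(b_{k+1}+\|g_k\|^2)$. Since $\beta a_{k+1}=a_k-\gamma_ks_k$, we also have
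$$\beta a_{k+1}b_{k+1}\le\beta a_kb_k+2\bar s\gamma_k\|g_k\|^2-\gamma_ks_kb_{k+1}.$$
Add $K$ times this inequality to (4), and use $\frac K2s_kb_{k+1}\ge m_k$. This gives (17). ∎

### B.2 Proof of Theorem 3.3

Take $\theta=p/4$, so that $3Kc_*=\theta/2$. In part (a), let $\bar\eta=c_*(1-\beta)/L(2R)$, so that $\bar s\le1$. As long as $\|x_k\|\le2R$, Jensen's inequality gives
$$3K\bar s\|g_k\|^2\le\tfrac\theta2h_{\mathcal B_k}(x_k).$$
In part (b), the same inequality holds at every point, with $3K\bar sM$ added on the right.

We have $h_{\mathcal B_k}(x)\ge c\|x\|^p$ and $2\theta<p$. So (16) and (17) give
$$W_{k+1}\le W_k-\gamma_k(cW_k^{p/2}-C).$$
Since $\gamma_k\le\bar s$, there is a constant $W_*$ such that
$$W_{k+1}\le\max(W_k-\gamma_k,\ W_*).\tag{18}$$
In part (a), $W_*$ depends only on the losses and their fields. In part (b), it also depends on $M$ and $\bar s$.

By Theorem 3.1(a), we can choose $R_*\ge\sqrt{W_*}$ such that, for all $R\ge R_*$,
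$$\|z\|\le R\ \Longrightarrow\ 1+V(z)\le R^2\ \Longrightarrow\ \|z\|\le2R.$$
Thus $W_0\le R^2$. If $W_k\le R^2$ and $\|x_k\|\le2R$, then (18) gives $W_{k+1}\le R^2$. Hence $\|z_{k+1}\|\le2R$, and (15) gives $\|x_{k+1}\|\le2R$. Induction proves the uniform bound.

Suppose $\sum\eta_k=\infty$. Then $\sum\gamma_k=\infty$, so (18) gives $W_k\le W_*$, and hence $\|z_k\|\le2R_*$, for all large $k$. Also $\sum\eta_k/s_k=\infty$. The averaging formula in (15) therefore yields $\limsup_k\|x_k\|\le2R_*$. ∎

### B.3 Proof of Theorem 4.1

Choose $p\in(0,1]$ with $\frac1n\sum_ih_i(x)\ge c\|x\|^p$. Put
$$\theta=\min\Big\{\frac p4,\frac{2-q}4\Big\},\qquad c_q=\frac\theta{6K}.$$
Constants may now depend on $\beta$ and $\bar\eta$, but not on the schedule. Let $\mathcal F_k$ describe the history before $\mathcal B_k$ is drawn. The schedule is deterministic, so $W_k$ is $\mathcal F_k$-measurable.

Let $\chi_k$ be the indicator that $\mathcal B_k$ contains an index maximizing $h_i(x_k)$. Then $\mathbb P(\chi_k=1\mid\mathcal F_k)\ge1/n$, and $h_{\mathcal B_k}(x_k)\ge c(1+\|x_k\|^p)$ when $\chi_k=1$. By (5), (16) and (17),
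$$W_{k+1}\le W_k+C\gamma_kW_k^\theta-c\gamma_k\chi_kW_k^{p/2}.$$
Set $Y_k=W_k^{1-\theta}$. Concavity and $W_k\ge1$ give a constant $C_2$ with
$$Y_{k+1}\le Y_k+C_2\gamma_k-c\gamma_k\chi_kW_k^{p/4}.$$
Choose $Y_*$ such that $cW_k^{p/4}\ge4nC_2$ whenever $Y_k\ge Y_*$. Put $\alpha=1/(4nC_2\bar\eta)$ and $t_k=\alpha C_2\gamma_k\le1/(4n)$. On $\{Y_k\ge Y_*\}$,
$$\mathbb E\big[e^{\alpha(Y_{k+1}-Y_k)}\mid\mathcal F_k\big]\le e^{t_k}\Big(1-\frac{1-e^{-4nt_k}}n\Big)\le e^{t_k}(1-2t_k)\le1-\frac{t_k}2.$$
On the complement, this conditional expectation is at most $e^{t_k}\le1+2t_k$. Hence
$$\mathbb Ee^{\alpha Y_{k+1}}\le\Big(1-\frac{t_k}2\Big)\mathbb Ee^{\alpha Y_k}+3t_ke^{\alpha Y_*}.$$
By induction, $\mathbb Ee^{\alpha Y_k}\le\max(e^{\alpha Y_0},6e^{\alpha Y_*})$ for all $k$. Finally, $2(1-\theta)>q$, so (16) gives $\|x_k\|^q\le\alpha Y_k+C$. ∎
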